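# DISTRIBUTED ZEROTH-ORDER OPTIMIZATION WITH FEW SMOOTHING RADII: MINIMAX RATES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-point zeroth-order methods are usually analyzed through two properties of their gradient estimate. It is unbiased for the cost averaged over a ball of radius $\delta$, and its variance is $\mathcal O(\delta^{-2})$. We determine what these properties allow when few radii are used. We consider convex optimization over the unit ball in fixed dimension $d$, by agents that make $n$ queries in total over a time-varying network with a sufficiently long horizon. With $K$ radii chosen in advance and $d\ge4$, the minimax error for Lipschitz costs is $\Theta(n^{-K/(2K+2)})$. The classical exponent $1/4$ is thus optimal for one radius, and each further radius improves it. If each radius may vary within a factor of two, $K$ is replaced by $Kd/(d-1)$, for every $d\ge2$. In the plane, the rate for a single radius is $n^{-2/7}$ up to a logarithm. We also treat smooth costs, strongly convex costs and power-law schedules. The lower bounds concern the worst oracle with the two properties, not methods that read function values.

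## 1 INTRODUCTION

A single function value, taken at a random point of a sphere, gives an unbiased estimate of the gradient of a smoothed cost (Flaxman et al., 2005). A large sphere distorts the cost, and a small sphere amplifies the noise. Balancing the two effects yields the rate $T^{-1/4}$ after $T$ steps for Lipschitz convex costs. The rate becomes $T^{-1/3}$ under smoothness or strong convexity, and $T^{-1/2}$ under both.

The paper *Distributed Zeroth-Order Optimization: Convergence Rates That Match Centralized Counterpart*, cited below as [DZO], proves these rates over time-varying networks for an algorithm called MAZOPA. Its analysis treats the estimate as an abstract oracle with a given mean and a bounded second moment. We ask how far any algorithm can improve the rates with that oracle. The answer depends on how many radii are used, and on whether they are exact numbers or may vary slightly.

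### 1.1 PROBLEM DEFINITION

Let $d\ge2$. Let $\mathcal X$ and $\mathcal X^\circ$ be the closed balls of radii $1$ and $2$ about the origin of $\mathbb R^d$. Agent $i\in\{1,\dots,N\}$ holds a convex cost $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize
$$\bar f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathcal X .$$
At each time $t\le T$, every agent may make one oracle query and then send arbitrary messages along the edges of a directed graph $\mathcal G(t)$. We write $n=NT$.

**Assumption 1** *(i) For some integer $B$ and every $k\ge0$, the union of $\mathcal G(kB+1),\dots,\mathcal G(kB+B)$ is strongly connected. (ii) $T\ge C_*(NB+\ln n)(1+\ln n)$ for a sufficiently large constant $C_*$.*

### 1.2 FUNCTION CLASSES

The classes $\mathcal F_{\sf lip}$, $\mathcal F_{\sf smo}$ and $\mathcal F_{\sf sc}$ contain the convex functions that, on $\mathcal X^\circ$, are $L_f$-Lipschitz, have $s_f$-Lipschitz gradient, and are $\mu_f$-strongly convex, respectively. We fix $L_f>2\mu_f>0$ and $s_f>\mu_f$. Costs always lie in $\mathcal F_{\sf lip}$, so there are four classes to consider.

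To an accuracy $\varepsilon\in(0,1]$ we attach two lengths.

- The length $\ell=\varepsilon^\alpha$ bounds the diameter of the $\varepsilon$-optimal set up to a constant. Here $\alpha=1/2$ under strong convexity and $\alpha=0$ otherwise.
- Smoothing at radius $\rho=\varepsilon^\beta$ changes a cost by $\mathcal O(\varepsilon)$. Here $\beta=1/2$ under smoothness and $\beta=1$ otherwise.

Put $p=\beta-\alpha$ and $Q=\varepsilon\sqrt n$. Most of our rates have the form
$$\varepsilon(\kappa)=n^{-\kappa/(2\kappa+2p)},\qquad\text{for which}\qquad \ell/\rho=Q^\kappa. \tag{1}$$

### 1.3 CONTRIBUTIONS AND RELATED WORK

**Contributions.** We prove the matching upper and lower bounds in Table 1, where a *band* is an interval $[\delta,2\delta]$ of radii. The case of one radius gives the four one-point exponents of [DZO].

Table 1: Minimax errors up to constant factors, for fixed $d$ and $K$

| Class | $K$ radii ($d\ge4$) | $K$ bands ($d\ge2$) |
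|---|---|---|
| $\mathcal F_{\sf lip}$ | $n^{-K/(2K+2)}$ | $n^{-Kd/(2Kd+2d-2)}$ |
| $\mathcal F_{\sf lip}\cap\mathcal F_{\sf smo}$ or $\mathcal F_{\sf lip}\cap\mathcal F_{\sf sc}$ | $n^{-K/(2K+1)}$ | $n^{-Kd/(2Kd+d-1)}$ |
| $\mathcal F_{\sf lip}\cap\mathcal F_{\sf smo}\cap\mathcal F_{\sf sc}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The columns differ because averaging over a ball of one exact radius annihilates certain spherical waves, whereas a band annihilates none. For $d\ge4$, these waves decay fast enough to be hidden inside a Lipschitz convex function. In the plane they do not, and we prove that the exponent changes. We also show that, with the radius schedules of [DZO], no algorithm improves its one-point exponents in this model.

**Related Work.** The closest work is Hu et al. (2016). For oracles with variance $\delta^{-2}$ and bias $\delta$ or $\delta^2$, they prove lower bounds $n^{-1/4}$ and $n^{-1/3}$, however the parameter $\delta$ is varied. Their bias is adversarial, so their bounds do not cover an oracle whose mean comes from an actual ball average. We show that, for such oracles and $d\ge4$, these exponents persist with one radius and fail with two.

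Methods that read noisy function values attain $n^{-1/2}$ up to logarithms (Agarwal et al., 2013; Bubeck et al., 2017). Carpentier et al. (2026) remove the logarithms in one dimension. Rajaraman & Han (2026) and Loginov et al. (2026) prove lower bounds on the dimension dependence in that model.

The annihilation of waves by ball averages, and recovery from several radii, are classical in the Pompeiu problem (Zalcman, 1980; Berenstein et al., 1990). Our reconstructions borrow from filtered backprojection, Calderón's reproducing formula and multilevel Monte Carlo (Giles, 2008). The use of geometric stages follows Hazan & Kale (2011), and the lower bounds use Le Cam's two-point method.

## 2 FINITELY MANY RADII AND THEIR CONVERGENCE RATES

### 2.1 DISTRIBUTED ZEROTH-ORDER ORACLES

Let $b_\delta$ be the uniform density on the ball of radius $\delta$, and put $\hat f(\cdot\,;\delta)=b_\delta*f$. For $u$ uniform on the unit sphere, the divergence theorem gives
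$$\delta\,\nabla\hat f(x;\delta)=d\,\mathbb E[f(x+\delta u)u]. \tag{2}$$
A query $(x,\delta)$ is *admissible* if $0<\delta\le1$ and $\|x\|+\delta\le2$.

**Definition 1** *A one-point oracle for $f_i$ answers each admissible query, using fresh independent randomness, with a vector $\tilde g_i(x;\delta)$ such that*
$$\mathbb E\,\tilde g_i(x;\delta)=\nabla\hat f_i(x;\delta),\qquad \mathbb E\|\tilde g_i(x;\delta)-\nabla\hat f_i(x;\delta)\|^2\le\sigma^2/\delta^2 .$$

Here $\sigma>0$ is fixed. The estimator $(d/\delta)f_i(x+\delta u)u$ qualifies when $d\sup_{\mathcal X^\circ}|f_i|\le\sigma$.

The error of an algorithm with outputs $\hat x_i\in\mathcal X$ is the supremum of $\max_i\mathbb E\bar f(\hat x_i)-\min_{\mathcal X}\bar f$ over all costs in the class and all such oracles. Let $\mathcal R_{\sf rad}(K)$ be the infimum of this error over randomized algorithms whose radii lie in a deterministic set of $K$ numbers. The set may depend on $T$, $N$ and all other parameters.

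Constants may depend on $d,K,\sigma,L_f,s_f,\mu_f$. Unless stated otherwise, they do not depend on $T$ or on the network.

### 2.2 THE ALGORITHM

Every upper bound comes from expressing differences of a cost through its smoothed gradients. For an $\mathbb R^d$-valued measure $M$ on pairs $(y,\delta)$, define its *weight* by $w(M)=\int\delta^{-1}\,d|M|$.

**Definition 2** *An $\varepsilon$-reconstruction assigns to each $x,x'\in\mathcal X$ a measure $M$ on admissible queries such that, for a constant $C_0$ and every $f$ in the class,*
$$\Big|f(x)-f(x')-\int\langle\nabla\hat f,dM\rangle\Big|\le C_0\varepsilon,\qquad w(M)\le C_0Q\Big(1+\frac{\|x-x'\|}{\ell}\Big).$$

To *compare* $x$ with $x'$, agent $i$ draws $(y,\delta)$ from $\delta^{-1}|M|/w(M)$ and computes
$$w(M)\,\delta\,\Big\langle\tilde g_i(y;\delta),\frac{dM}{d|M|}(y,\delta)\Big\rangle. \tag{3}$$
This takes one query. The result has mean $\int\langle\nabla\hat f_i,dM\rangle$ and second moment at most $(\sigma^2+L_f^2)w(M)^2$.

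A *net* of a convex body $\mathcal C$ is a finite subset that meets every convex subset of $\mathcal C$ of volume at least $\frac13 512^{-d}\operatorname{vol}\mathcal C$. A set of zero volume is given the empty net.

Let $e_j=2^jC_1\varepsilon$ for a large constant $C_1$, and let $J\ge1$ be the least index with $e_J\ge2L_f$. Put $D_j=\sqrt{8e_j/\mu_f}$ under strong convexity and $D_j=2$ otherwise. All agents use the same nets and break ties in the same way.

---

**Algorithm 1** Multi-agent level-set search

**Require:** an $\varepsilon$-reconstruction, batch sizes $k_j$, $\mathcal C_J=\mathcal X$, $z_J=0$

**for** $j=J$ down to $1$ **do**

1. Let $P$ consist of $z_j$ and a smallest net of $\mathcal C_j$.
2. For each $x\in P$, every agent forms $2j-1$ independent means of $k_j$ comparisons of $x$ with $z_j$.
3. Flood these means for $NB$ steps and average them over the agents. Let $v(x)$ be the median of the $2j-1$ averages.
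4. Choose $z_{j-1}\in\arg\min_Pv$, and put $Y=\operatorname{conv}\{x\in P:v(x)\le v(z_{j-1})+e_j/4\}$.
5. Put $\mathcal C_{j-1}=\{x\in\mathcal X:\ x-z_{j-1}\in8(Y-Y),\ \|x-z_{j-1}\|\le D_{j-1}\}$.

**Output:** $z_0$

---

### 2.3 MAIN RESULTS

**Theorem 1** *Let Assumption 1 hold, and fix $K\ge1$ and one of the four classes. If $d\ge4$, then*
$$\mathcal R_{\sf rad}(K)=\Theta\big(n^{-K/(2K+2p)}\big).$$
*If $d=3$, the same upper bound holds, and the lower bound holds after division by $\ln n$.*

The restriction on the dimension cannot be dropped.

**Theorem 2** *Let Assumption 1 hold and let $d=2$. Put $\gamma=2/7$ for $\mathcal F_{\sf lip}$ and $\gamma=4/11$ for $\mathcal F_{\sf lip}\cap\mathcal F_{\sf sc}$. Then*
$$c\,n^{-\gamma}\le\mathcal R_{\sf rad}(1)\le C\,n^{-\gamma}\ln n .$$

## 3 BANDS OF RADII: SEEING BELOW THE SMOOTHING SCALE

### 3.1 THE RECONSTRUCTION

A band of radii allows the smoothing to be undone at a polynomial price. Fix a smooth radial probability density $\varphi$ supported in the unit ball, and put $\varphi_r=r^{-d}\varphi(\cdot/r)$. Fix also a smooth probability density $\chi$ compactly supported in $(1,2)$.

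**Lemma 1** *For $0<r\le\delta$ there are functions $U_\theta$, $1\le\theta\le2$, such that for every integer $q\ge0$,*
$$\varphi_r=\int\chi(\theta)\,U_\theta*b_{\theta\delta}\,d\theta,\qquad\int\Big(1+\frac{\|y\|}\delta\Big)^q|U_\theta(y)|\,dy\le C_q\Big(\frac\delta r\Big)^d .$$

### 3.2 OPTIMAL CONVERGENCE RATES

Define $\mathcal R_{\sf band}(K)$ like $\mathcal R_{\sf rad}(K)$, with a deterministic union of $K$ bands in place of $K$ numbers. Radii within the bands may be chosen adaptively.

**Theorem 3** *Let Assumption 1 hold. For every $d\ge2$, every fixed $K\ge1$ and each of the four classes,*
$$\mathcal R_{\sf band}(K)=\Theta\big(n^{-\kappa/(2\kappa+2p)}\big),\qquad\kappa=\frac{Kd}{d-1}.$$

**Theorem 4** *Let Assumption 1 hold, let $d\ge2$, and fix $0<a<1/2$. Suppose that radii used at time $t$ must lie in $[t^{-a}/2,\,2t^{-a}]$. For each of the four classes, the minimax error is $\Theta(T^{-\gamma(a)})$, where*
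$$\gamma(a)=\min\Big\{\frac{1/2-a}{1-\alpha},\ \frac{1/2+a(d-1)}{1+\beta(d-1)}\Big\}. \tag{4}$$
*Here the constants may also depend on $a$ and $N$.*

## 4 EXAMPLES

The following table evaluates (4) for the schedules $\delta_t=t^{-a}$ in Theorems 1 and 3 of [DZO].

| Class | $a$ | First term | Second term |
|---|---|---|---|
| Lipschitz | $1/4$ | $1/4$ | $(d+1)/(4d)$ |
| Smooth | $1/6$ | $1/3$ | $(d+2)/(3d+3)$ |
| Strongly convex | $1/3$ | $1/3$ | $(2d+1)/(6d)$ |
| Smooth and strongly convex | $1/4$ | $1/2$ | $1/2$ |

In each row, the minimum is the exponent attained by MAZOPA. Under Definition 1, changing the step sizes, query points or communication therefore cannot improve that exponent.

Changing the schedule as well does help. For $\mathcal F_{\sf lip}$, the best choice in Theorem 4 is $a=(d-1)/(4d-2)$, with rate $T^{-d/(4d-2)}$. Two well-separated radii give $T^{-1/3}$.

## 5 CONCLUSIONS

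For one-point oracles in fixed dimension $d\ge4$, the number of prescribed radii determines the minimax exponent, and a band counts as $d/(d-1)$ radii. The constants in our algorithm grow at least exponentially with $d$, so the results concern information rather than practical efficiency. We have not closed the logarithmic gaps in dimensions two and three, or determined $\mathcal R_{\sf rad}(K)$ in the plane for $K\ge2$.

## A KEY LEMMAS

The *multiplier* of a kernel is its Fourier transform. The multiplier of $b_\delta$ is $m(\delta\|\xi\|)$, where
$$m(s)=\Gamma(d/2+1)(2/s)^{d/2}J_{d/2}(s).$$
We use the following standard facts (Watson, 1944, Chapters VII and XV; Stein, 1993, Chapter VIII).

**Lemma 2** *Fix $\nu\ge0$.*

*(i) For $s\ge1$, $J_\nu(s)=\operatorname{Re}(e^{is}A_\nu(s))$, where $|A_\nu(s)|=\Theta(s^{-1/2})$ and $|A_\nu^{(k)}(s)|\le C_ks^{-1/2-k}$.*

*(ii) The positive zeros of $J_\nu$ are simple, and their gaps tend to $\pi$. For $s\ge1$, $|J_\nu(s)|$ is at least $cs^{-1/2}$ times the distance from $s$ to these zeros.*

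*(iii) For a smooth function $h$ on the unit sphere, $|\mathbb E\,h(u)e^{i\langle u,x\rangle}|\le C_h(1+\|x\|)^{-(d-1)/2}$.*

The next two lemmas reduce all the theorems to analytic constructions.

**Lemma 3 (Upper bound)** *Let Assumption 1 hold and let $n^{-1/2}\le\varepsilon\le1$. Given an $\varepsilon$-reconstruction, Algorithm 1 with suitable batch sizes takes at most $T/2$ steps and has error $\mathcal O(\varepsilon)$.*

*Proof.* **Nets.** Nets of size $\mathcal O(1)$ exist. By John's theorem, an affine map places $\mathcal C$ between concentric balls of radii $1$ and $d$. The inradius of a convex set is at least its volume divided by its surface area. Every subset that must be met therefore contains a ball of constant radius, so a grid suffices. Let the constant $M_0$ bound $|P|$.

**Running time.** In stage $j$, compared points are at distance at most $D_j$, and $(1+D_j/\ell)^2\le Ce_j/\varepsilon$. The average of (3) over the agents thus has variance at most $CT\varepsilon e_j$, with $C$ independent of $C_1\ge1$.

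Choose $k_j=\lceil2^{16}CT\varepsilon/e_j\rceil$. Each average in Step 3 then has variance at most $2^{-16}e_j^2$. Its bias is at most $e_j/32$ if $C_1\ge32C_0$.

Any $NB$ consecutive steps contain $N-1$ complete connectivity blocks. Each block delivers a message to a new agent until all agents have it, so flooding succeeds. The total time is $\mathcal O(T/C_1+J^2+JNB)$, where $J=\mathcal O(\ln n)$. This is at most $T/2$ for large $C_1$ and $C_*$.

**Estimation.** Let $E_j=\max_{x\in P}|v(x)-\bar f(x)+\bar f(z_j)|$. For $s\ge1$, Chebyshev's inequality shows that one average errs by more than $se_j/16$ with probability at most $1/(64s^2)$. The median does so only if at least $j$ averages do. Hence, conditionally on the past,
$$\Pr(E_j>se_j/16)\le M_0(4s)^{-2j}. \tag{5}$$
Say that stage $j$ *fails* if $E_j>e_j/16$.

**Localization.** Write $S(e)=\{x\in\mathcal X:\bar f(x)\le\min_{\mathcal X}\bar f+e\}$. We claim that, until a stage fails,
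$$z_j\in S(e_j)\subseteq\mathcal C_j,\qquad\operatorname{vol}\mathcal C_j\le32^d\operatorname{vol}S(e_j). \tag{6}$$
This holds for $j=J$. Suppose that it holds for $j$ and that stage $j$ succeeds. Put $S'=S(e_j/8)$. By convexity, $\operatorname{vol}S'\ge8^{-d}\operatorname{vol}S(e_j)$, so $P$ meets $S'$. Since $E_j\le e_j/16$,
$$P\cap S'\subseteq Y\subseteq S(e_j/2).$$

Let $o$ be the centroid of $S'$, and let $x\in S'$. The set $(x+S')/2\subseteq S'$ has centroid $(x+o)/2$ and volume at least $512^{-d}\operatorname{vol}\mathcal C_j$. By Grünbaum's inequality, a closed halfspace containing that centroid contains more than a third of this volume. It therefore meets $P\cap S'$. By separation, $(x+o)/2\in Y$. Consequently,
$$S(e_j/2)-S(e_j/2)\subseteq4(S'-S')\subseteq8(Y-Y).$$
Since $\operatorname{diam}S(e_{j-1})\le D_{j-1}$, we obtain $S(e_{j-1})\subseteq\mathcal C_{j-1}$. The Rogers–Shephard inequality gives $\operatorname{vol}(Y-Y)\le4^d\operatorname{vol}Y$, which completes (6) for $j-1$.

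**Expected error.** In every stage, $\bar f(z_{j-1})\le\bar f(z_j)+2E_j$. If no stage fails, the final error is at most $e_0$. If stage $j$ is the first to fail, it is at most
$$\tfrac54e_j+2\sum_iE_i\mathbf 1\{\text{stage }i\text{ fails}\}.$$
Integrating (5) bounds the expected error by $e_0+\frac32M_0\sum_{j\ge1}16^{-j}e_j=\mathcal O(\varepsilon)$. □

Define the *visibility* of a function $g$ at radius $s$ by
$$V_g(s)=s\sup_x\|\nabla\hat g(x;s)\|.$$
Let $\mathbf e$ be the first coordinate vector, and let $\Delta_t$ be the set of radii allowed at time $t$.

**Lemma 4 (Lower bound)** *Let $r\in[\rho,\ell]$. Let $g\in C^2(\mathbb R^d)$ satisfy $g(0)=0$, $\nabla g(0)=\mathbf e$ and $\|\nabla^2g(x)\|\le\omega(\|x\|)$, where $\omega$ is continuous and nonincreasing. Suppose that*
$$\omega(0)\le C_0,\qquad\frac\varepsilon r\int_0^{2/r}\omega\le C_0,\qquad\varepsilon^2N\sum_{t=1}^T\sup_{\delta\in\Delta_t}V_g(\delta/r)^2\le C_0. \tag{7}$$
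*Then every algorithm has error $\Omega(\varepsilon)$.*

The last condition holds, in particular, if $V_g(\delta/r)=\mathcal O(1/Q)$ for all allowed radii.

*Proof.* Let $h(x)=H(\|x\|)$, where $H''=\omega$ and $H(0)=H'(0)=0$. The eigenvalues of $\nabla^2h(x)$ are $H''(\|x\|)$ and $H'(\|x\|)/\|x\|$. Both lie in $[\omega(\|x\|),\omega(0)]$, so $h\pm g$ are convex.

Put $\mu=\mu_f$ under strong convexity and $\mu=0$ otherwise, and define
$$f_\pm(x)=\frac\mu2\|x\|^2+c_0\varepsilon\,(h\pm g)(x/r).$$
On $\mathcal X^\circ$, the second term has gradient norm at most $c_0(1+2C_0)$ and Hessian norm at most $2c_0C_0\varepsilon/r^2$. Since $r\ge\rho$, both functions belong to the class when $c_0$ is small.

We have $f_++f_-\ge0$. Since $r\le\ell$, a small constant $\tau>0$ gives
$$f_\pm(\mp\tau r\mathbf e)\le\varepsilon\big(\mu\tau^2/2+c_0C_0\tau^2-c_0\tau\big)\le-c\varepsilon .$$
At every point of $\mathcal X$, the errors for $f_+$ and $f_-$ therefore sum to at least $2c\varepsilon$.

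Give all agents the same cost $f_\pm$, and let the oracle add Gaussian noise with covariance $\sigma^2I/(d\delta^2)$. A query at radius $\delta$ contributes at most $2dc_0^2\varepsilon^2V_g(\delta/r)^2/\sigma^2$ to the Kullback–Leibler divergence between the two laws of the pooled transcript. By the chain rule and (7), the total is at most $1/2$ for small $c_0$. Pinsker's inequality bounds the total variation distance by $1/2$. One of the two expected errors is thus at least $c\varepsilon/2$. □

Fix a smooth even cutoff $\zeta$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. We use two perturbations:
$$g_{\sf b}(x)=x_1\zeta(\|x\|)\quad\text{(the bump)},\qquad g_{\sf w}(x)=d\,\mathbb E[u_1\sin\langle u,x\rangle]\quad\text{(the wave)}.$$
Both vanish at the origin and have gradient $\mathbf e$ there. The bump satisfies the first two conditions of (7) for every $r\ge\varepsilon$.

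**Lemma 5** *(i) $V_{g_{\sf b}}(s)\le C\min\{s,s^{-(d-1)}\}$.*

*(ii) The wave and its first two derivatives are $\mathcal O((1+\|x\|)^{-(d-1)/2})$. Moreover, $\hat g_{\sf w}(\cdot\,;s)=m(s)g_{\sf w}$, and*
$$V_{g_{\sf w}}(s)\le d\,s|m(s)|\le C\min\{s,s^{-(d-1)/2}\}.$$

*Proof.* The bump is Lipschitz, which gives the bound $Cs$. By monotonicity of surface area for convex bodies, at most a fraction $s^{-(d-1)}$ of any sphere of radius $s$ lies in the unit ball. Together with (2), this proves (i).

The wave is an average of plane waves with frequencies of norm one. Part (ii) therefore follows from Lemma 2. □

To build reconstructions, we replace $f$ by
$$F(x)=\inf_{y\in\mathcal X^\circ}\{f(y)+L_f\|x-y\|\}.$$
This function is convex, globally $L_f$-Lipschitz, and equal to $f$ on $\mathcal X^\circ$. We may construct a measure for $F$ and then discard its inadmissible part. This changes the integral by at most $L_f$ times the discarded total variation.

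Say that a kernel $\nu$ has *price* $G$ if each functional $\langle\nabla(\nu*F)(y),v\rangle$ equals $\int\langle\nabla\hat F,dM\rangle$ for a measure $M$ on allowed radii, independent of $F$, with $w(M)\le G\|v\|$. For an allowed radius $\delta$, the kernel $b_\delta$ has price $1/\delta$.

**Lemma 6 (Change of kernel)** *Let $\nu_0,\dots,\nu_I$ be bounded symmetric probability densities, supported in balls of radii $r_i$ and having prices $G_i$. Then $(\nu_I*F)(x)-(\nu_I*F)(x')$ is represented by a measure of weight at most*
$$G_0\|x-x'\|+2\sum_{i<I}(r_{i+1}G_i+r_iG_{i+1}).$$
*If $r_I\le\rho$, then $|\nu_I*F-f|=\mathcal O(\varepsilon)$ on $\mathcal X$.*

*Proof.* Write $F_i=\nu_i*F$, and let $Z_i\sim\nu_i$. Convolution commutes, so $\mathbb EF_i(x+Z_{i+1})=\mathbb EF_{i+1}(x+Z_i)$. Hence
$$F_{i+1}(x)-F_i(x)=\int_0^1\mathbb E\big[\langle\nabla F_i(x+\tau Z_{i+1}),Z_{i+1}\rangle-\langle\nabla F_{i+1}(x+\tau Z_i),Z_i\rangle\big]d\tau .$$
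Telescope this identity at $x$ and at $x'$, and integrate $\nabla F_0$ along the segment between them. The smoothing error is at most $L_f\rho$ in general, and at most $s_f\rho^2/2$ for smooth costs. □

## B PROOFS OF THEOREMS 1 AND 2

[*Proof of Theorem 1*]. Let $\varepsilon=\varepsilon(K)$, so that $\ell=\rho Q^K$ by (1).

(i) *Upper bound.* Apply Lemma 6 to the kernels $b_{\delta_k}$, where $\delta_k=\ell Q^{-k}$ and $1\le k\le K$. All queries are admissible, since $\delta_1\le1/2$ for large $n$. The weight is at most $Q\|x-x'\|/\ell+4KQ$, so Lemma 3 applies. This argument works in every dimension.

(ii) *Lower bound.* If $p=0$, then $Q=1$, and the bump with $r=\rho$ satisfies (7). Otherwise we may assume $Q\ge2$. By Lemma 2(ii), there is $Z\ge1$ such that every interval $[s,2s]$ with $s\ge Z$ contains a zero of $m$.

Order the radii as $\delta_1\le\dots\le\delta_K$. Let $j$ be the largest index with
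$$\delta_j\le2Z\rho Q^{j-1},$$
and put $j=0$ if there is none. If $j=K$, take $r=\ell$. Otherwise $\delta_{j+1}>2Z\rho Q^j$, and we can choose
$$r\in[\rho Q^j,2\rho Q^j]\subseteq[\rho,\ell]\qquad\text{with}\qquad m(\delta_{j+1}/r)=0 .$$
For $i\le j$ we have $\delta_i/r\le2Z/Q$. For $i\ge j+2$, maximality of $j$ gives $\delta_i/r\ge Q$. By Lemma 5(ii), when $d\ge3$,
$$V_{g_{\sf w}}(\delta_i/r)=\mathcal O(1/Q)\qquad\text{for every }i.$$
For $d\ge4$, the function $\omega(s)=C(1+s)^{-(d-1)/2}$ is integrable, so Lemma 4 applies.

For $d=3$ and smooth costs, the second condition of (7) follows from $r^2\ge\varepsilon$. For $d=3$ and nonsmooth costs, use the accuracy $\varepsilon'=\varepsilon/\ln n$. Repeat the selection of $r$ in $[\varepsilon,(\varepsilon')^\alpha]$, with
$$Q'=\big((\varepsilon')^\alpha/\varepsilon\big)^{1/K}\ge Q/\sqrt{\ln n}\ge\varepsilon'\sqrt n .$$
Since $\int_0^{2/r}\omega=\mathcal O(\ln n)$, all conditions of (7) hold for $\varepsilon'$. □

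[*Proof of Theorem 2*]. Let $\varepsilon=\varepsilon(4/3)=n^{-\gamma}$. Then $\rho=\varepsilon$ and $\ell=\rho Q^{4/3}$. Let $z\approx3.83$ be the first positive zero of $m$.

(i) *Lower bound.* Let $\delta$ be the allowed radius. If $\delta\le z\ell/Q$, use the bump with $r=\ell$. If $\delta\ge z\ell$, use the bump with $r=\rho$. In both cases the visibility is $\mathcal O(1/Q)$.

In the remaining case, put $r=\delta/z\in[\rho Q^{1/3},\ell]$ and $W=Q^{2/3}$, and truncate the wave:
$$g(x)=g_{\sf w}(x)\,\zeta(\|x\|/W).$$
We may take $\omega(s)=C(1+s)^{-1/2}(1+s/W)^{-1}$. Its integral is $\mathcal O(Q^{1/3})=\mathcal O(r/\varepsilon)$.

Since $\mathbb E[g_{\sf w}(x+zu)u]=0$, equation (2) gives
$$z\nabla\hat g(x;z)=2\,\mathbb E\Big[g_{\sf w}(x+zu)\Big(\zeta\big(\tfrac{\|x+zu\|}W\big)-\zeta\big(\tfrac{\|x\|}W\big)\Big)u\Big].$$
The difference of cutoffs is $\mathcal O(1/W)$, and it vanishes unless $\|x+zu\|\ge W/2-z$. Thus $V_g(z)=\mathcal O(W^{-3/2})=\mathcal O(1/Q)$, and Lemma 4 applies.

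(ii) *Upper bound.* We invert the ball average away from its zeros, and use convexity to control the omitted frequencies. First take the radius to be $1$.

Let $\psi_1(\xi)=\zeta(\|\xi\|/2)$, and let $\psi_\lambda(\xi)=\psi_1(\xi/\lambda)-\psi_1(2\xi/\lambda)$ for $\lambda=2,4,\dots$. Denote the corresponding convolution operators by $P_\lambda$. For a power of two $\Lambda$, Lipschitz continuity gives
$$\Big|F-\sum_{\lambda\le\Lambda}P_\lambda F\Big|\le C/\Lambda .$$
Since $m$ has no zero in $[0,2]$, $\nabla P_1F$ is the convolution of $\nabla\hat F(\cdot\,;1)$ with a fixed Schwartz function.

Now fix $2\le\lambda\le\Lambda$. Put $W=\Lambda^2/\lambda$ and $v(s)=\lambda^{3/2}m(s)$. By Lemma 2, $v$ and each of its derivatives are bounded on $[\lambda/2,2\lambda]$, uniformly in $\lambda$, and
$$\int_{\lambda/2}^{2\lambda}\frac{ds}{(1+W|v(s)|)^2}\le\frac{C\lambda}W. \tag{8}$$
Split $\psi_\lambda=\psi_\lambda\zeta(Wv)+\psi_\lambda(1-\zeta(Wv))$, with $v$ evaluated at $\|\xi\|$.

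*Frequencies near the zeros.* The first part, applied to $F$, equals $-k*\Delta F$, where $k$ has the radial multiplier $\psi_\lambda\zeta(Wv)/\|\xi\|^2$. By (8), the radial profile of this multiplier is supported on a set of length $\mathcal O(\lambda/W)$. Its $i$th derivative is $\mathcal O(\lambda^{-2}W^i)$.

Up to a constant, $k(y)$ is the integral of this profile against $J_0(s\|y\|)\,s\,ds$. For $\|y\|\le W$, use $|J_0(s)|\le Cs^{-1/2}$. For $\|y\|>W$, use Lemma 2(i) and integrate by parts twice. This yields
$$|k(y)|\le CW^{-1}(\lambda\|y\|)^{-1/2}(1+\|y\|/W)^{-2}.$$
By convexity, $\Delta F$ is a nonnegative measure. By the divergence theorem, its mass on any disc of radius $R$ is at most $2\pi L_fR$. Summing over dyadic annuli gives
$$|k*\Delta F|\le C(\lambda W)^{-1/2}=C/\Lambda .$$

*The other frequencies.* The second part, applied to $F$, equals $\int\langle U(y),\nabla\hat F(\cdot-y;1)\rangle\,dy$, where $U$ has multiplier
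$$-\frac{i\xi}{\|\xi\|^2}\,\psi_\lambda\,\lambda^{3/2}\,\frac{1-\zeta(Wv)}v .$$
Its derivatives of order $j$ are $\mathcal O(\lambda^{1/2}W^{1+j}/(1+W|v|))$. By (8), their $L^2(\mathbb R^2)$ norms are $\mathcal O(\lambda^{3/2}W^{1/2+j})$. Plancherel's theorem and the Cauchy–Schwarz inequality give, for every integer $q\ge0$,
$$\int(1+\|y\|/W)^q\|U(y)\|\,dy\le C_q(\lambda W)^{3/2}=C_q\Lambda^3. \tag{9}$$

*Assembly.* Sum over $\lambda$, integrate $\nabla P_1F$ along a segment, and apply the result to $F(\delta\,\cdot)/\delta$. This represents $F(x)-F(x')$ using the single radius $\delta$, with
$$\text{error }\ \mathcal O\Big(\frac{\delta\ln\Lambda}\Lambda\Big),\qquad\text{weight }\ \mathcal O\Big(\frac{\|x-x'\|}\delta+\Lambda^3\ln\Lambda\Big).$$
Put $\varepsilon'=\varepsilon\ln n$, $\ell'=(\varepsilon')^\alpha$ and $Q'=Q\ln n$. Choose $\delta=\ell'/Q'$ and $\Lambda\in[Q^{1/3},2Q^{1/3}]$. Since $\ell'/\varepsilon'\le Q^{4/3}$, the error is $\mathcal O(\varepsilon')$. The weight is $\mathcal O(Q'(1+\|x-x'\|/\ell'))$.

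Finally, the rescaled kernels decay faster than every power beyond the distance $\delta\Lambda^2\le4Q^{-1/3}$, by (9). Since $Q$ is a positive power of $n$, the inadmissible part has total variation $\mathcal O(\varepsilon')$. Lemma 3 now applies at accuracy $\varepsilon'$. □

## C PROOFS OF THEOREMS 3 AND 4

[*Proof of Lemma 1*]. By scaling, take $\delta=1$. Define
$$A(\xi)=\int\chi(\theta)\,m(\theta\|\xi\|)^2\,d\theta .$$
This function is smooth. It is positive because $m(0)=1$ and the zeros of $m$ are isolated.

By Lemma 2(i), $m(s)=\operatorname{Re}(e^{is}\eta(s))$ for $s\ge1$, where $|\eta(s)|=\Theta(s^{-(d+1)/2})$ and each derivative gains a factor $1/s$. Thus
$$m^2=\tfrac12|\eta|^2+\tfrac12\operatorname{Re}(e^{2is}\eta^2).$$
Repeated integration by parts in $\theta$ shows that the contribution of the second term to $A$ decreases rapidly, together with all its derivatives. Hence $A(\xi)=\Theta((1+\|\xi\|)^{-d-1})$, and the derivatives of $1/A$ of order $j$ are $\mathcal O((1+\|\xi\|)^{d+1-j})$.

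Use the dyadic partition $\psi_\lambda$ from Appendix B, now on $\mathbb R^d$. Let $\Phi$ be the multiplier of $\varphi$, and let $k_\lambda$ have multiplier $\psi_\lambda(\xi)\Phi(r\xi)/A(\xi)$. This multiplier is supported in $\|\xi\|\le2\lambda$, and its derivatives of order $j$ are $\mathcal O(\lambda^{d+1-j}(1+r\lambda)^{-d-1})$. Integration by parts gives
$$\int(1+\lambda\|z\|)^{q+1}|k_\lambda(z)|\,dz\le C_q\lambda^{d+1}(1+r\lambda)^{-d-1}.$$

For $\lambda\ge2$ we have $\int k_\lambda=0$, so
$$(k_\lambda*b_\theta)(y)=\int k_\lambda(z)\big(b_\theta(y-z)-b_\theta(y)\big)\,dz .$$
Estimating the symmetric difference of two balls gives
$$\int(1+\|y\|)^q|b_\theta(y-z)-b_\theta(y)|\,dy\le C_q\|z\|(1+\|z\|)^q .$$
Combining the last three displays, we obtain
$$\int(1+\|y\|)^q|k_\lambda*b_\theta|\,dy\le C_q\lambda^d(1+r\lambda)^{-d-1}.$$
The same bound is immediate for $\lambda=1$, and its sum over dyadic $\lambda$ is $\mathcal O(r^{-d})$.

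Put $U_\theta=\sum_\lambda k_\lambda*b_\theta$. Its multiplier is $\Phi(r\xi)m(\theta\|\xi\|)/A(\xi)$, and the required identity follows from the definition of $A$. □

[*Proof of Theorem 3*]. Let $\varepsilon=\varepsilon(\kappa)$, so that $\ell/\rho=Q^{Kd/(d-1)}$.

(i) *Upper bound.* If $p=0$, use one radius as in Theorem 1. Otherwise set
$$r_0=\ell,\qquad\delta_k=r_{k-1}/Q,\qquad r_k=\delta_kQ^{-1/(d-1)}\qquad(1\le k\le K).$$
Then $r_K=\rho$. By Lemma 1, the band $[\delta_k,2\delta_k]$ gives $\varphi_r$ the price $Cr^{-1}(\delta_k/r)^{d-1}$ for every $r\le\delta_k$.

Apply Lemma 6 to the following chain of kernels $\varphi_r$. For each $k$ in turn, let $r$ descend from $\delta_k$ to $r_k$ by halving, with a shorter last step if needed. Since $d\ge2$, the links served by one band contribute a geometric sum of size $\mathcal O(Q)$. The link from $r_k$ to $\delta_{k+1}$ contributes
$$\mathcal O\big(\delta_{k+1}Q/r_k+r_k/\delta_{k+1}\big)=\mathcal O(Q).$$
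The segment contributes $\mathcal O(Q\|x-x'\|/\ell)$.

For large $n$ we have $\delta_1\le1/4$. A query is then admissible whenever the displacement $y$ contributed by $U_\theta$ has $\|y\|\le1/4$. By Lemma 1, the remaining total variation is at most $C_q\delta_1^qQ/\ell$. This is $\mathcal O(\varepsilon)$ for large $q$, because $\delta_1$ is a negative power of $n$. Lemma 3 applies.

(ii) *Lower bound.* Given any $K$ bands $[\delta_k,2\delta_k]$, consider the open intervals
$$\big(\delta_kQ^{-1/(d-1)},\ \delta_kQ\big).$$
Their logarithmic lengths sum to $\ln(\ell/\rho)$, so they do not cover the closed interval $[\rho,\ell]$. Choose an uncovered $r$. Every allowed radius then satisfies $\delta/r\le2/Q$ or $\delta/r\ge Q^{1/(d-1)}$. By Lemma 5(i), the bump has visibility $\mathcal O(1/Q)$, and Lemma 4 applies. □

[*Proof of Theorem 4*]. Put $\delta=T^{-a}$ and $\varepsilon=T^{-\gamma(a)}$. Equation (4) says that
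$$\varepsilon\sqrt T=\max\big\{\ell/\delta,\ (\delta/\rho)^{d-1}\big\}. \tag{10}$$
The right side is at least one, since $\rho\le\ell$.

(i) *Upper bound.* The band $[\delta,2\delta]$ is allowed at every time $t\in[T/2,T]$. If $\delta\le\rho$, apply Lemma 6 to the single kernel $b_\delta$. Otherwise use the kernels $\varphi_r$, with $r$ descending from $\delta$ to $\rho$, and discard the tails as in Theorem 3. By (10), either choice is an $\varepsilon$-reconstruction. Run Algorithm 1 during the second half of the horizon and apply Lemma 3.

(ii) *Lower bound.* Use the bump. If the first term attains the maximum in (10), take $r=\ell$. Since $a<1/2$, the last quantity in (7) is
$$\mathcal O\Big(\varepsilon^2\ell^{-2}\sum_{t\le T}t^{-2a}\Big)=\mathcal O\big(\varepsilon^2T\delta^2/\ell^2\big)=\mathcal O(1).$$
Otherwise take $r=\rho$. All allowed radii are at least $\delta/2$, so that quantity is
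$$\mathcal O\big(\varepsilon^2T(\rho/\delta)^{2(d-1)}\big)=\mathcal O(1).$$
In both cases Lemma 4 gives error $\Omega(\varepsilon)$. □
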